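# Sampled Adaptation: A Universal Logarithmic Cost of Combining Fairness Standards

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does it cost to satisfy two fairness standards at once when the profiles being scored are a random sample? On a worst-case pool of $n$ profiles, committing to two possible standards can multiply the necessary score movement by $n-1$. Retaining an old standard while adopting a new one can multiply it by $\lfloor n/2\rfloor$. For Lipschitz standards imposed on all of $\mathbb R^d$, the factors are at most $2$ and $1$. We show that a sample behaves like neither case. For any two Mahalanobis standards, neither implying the other, and $n$ uniform profiles on a large $d$-dimensional torus, the commitment factor is $(\kappa_d+o(1))\log n$. The retention factor is half as large. The constant is explicit and independent of the metrics. In the plane it is $1.7955\ldots$, half the constant for the longest shortest path in a randomly weighted complete graph. The same law holds away from the boundary of a convex population. The adaptation cost curve has a transition at the sample spacing: amplification tends to its population value at budgets $n^{-\beta}$ with $\beta<1/d$, and is logarithmic when $\beta>1/d$. In the plane we find its leading constant at every noncritical exponent.

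## 1 Introduction

Individual fairness bounds the score gap between two people by their distance in a chosen metric (Dwork et al., 2012). A predictor may have to respect two such metrics, either because an earlier standard stays in force or because elicitation has not yet decided between two candidates. Shah (2026) compared the movement needed to satisfy both with the movement needed to satisfy each separately. The best ratio $K$ counts changes of standard along shortest paths, and it can be linear in the pool size.

The pools attaining these bounds are constructed by hand, whereas the pools used in audits are usually samples. We ask how large $K$ is on a sample.

Two answers suggest themselves. A large sample approximates its population, where a shortest path needs only one change of standard, so $K$ might stay bounded. On the other hand, shortest paths in the familiar models on random Euclidean points have polynomially many edges. The existing bounds allow both answers. Shah's geometric cap requires equal edge budgets. The cap from a budget floor is polynomial here, because the smallest budget in a sample has order $n^{-2/d}$. We show that the truth is logarithmic.

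**Sharp amplification law.** We determine the limit of $K/\log n$ in every fixed dimension $d\ge2$ (Theorem 1). If one standard implies the other, then $K\le1$. Otherwise the limit is positive and does not depend on how far apart the standards are.

**Typical and extreme pairs.** Consider two fixed profiles whose joint constraint is stronger than either separate constraint. Their shortest path changes standard about $\log n/[d(d-1)]$ times (Theorem 2). Logarithmic growth is therefore typical of such pairs, and maximizing over pairs changes only the constant.

**Transition in the cost curve.** The logarithm is visible only below the sample spacing. Above it, the population factors $1$ and $2$ are asymptotically exact (Theorem 3). In particular, the limits of large pool size and small movement budget do not commute.

## 2 Two standards on a sampled pool

Fix $d\ge2$ and positive-definite matrices $M_1,M_2$, with tolerances absorbed into the matrices. Put $N_j(v)=\sqrt{v^\top M_jv}$. On a finite pool, standard $j$ requires scores $h_x\in[0,1]$ to satisfy $|h_x-h_y|\le N_j(y-x)$ for every pair.

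The standards *cross* if $M_1-M_2$ has both a positive and a negative eigenvalue. Otherwise one implies the other. We assume throughout that they cross.

We treat two problems, indexed by the number $\tau$ of targets.

- In *source retention* ($\tau=1$), the scores already satisfy standard 1 and the target is standard 2.
- In *commitment* ($\tau=2$), the scores are arbitrary and both standards are possible targets.

Let $R(h)$ be the largest uniform distance from $h$ to the feasible class of a single target. Let $Q(h)$ be its distance to the scores satisfying both standards. The amplification factor $K$ is the smallest constant with $Q\le KR$ for all admissible $h$. The cost curve is $C(a)=\sup\{Q(h):R(h)\le a\}$, again over admissible $h$.

### 2.1 Paths and exact repair costs

A *path* visits distinct profiles, and each step carries a label $j\in\{1,2\}$. A step $v$ with label $j$ has length $N_j(v)$. Write $d_H$ for shortest-path distance. A *target run* is a maximal block of steps with one target label, and $\operatorname{run}(x,y)$ is the fewest target runs on a shortest path from $x$ to $y$. For our standards, Theorems 1 and 2 of Shah (2026) state that

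$$
K=\max_{d_H(x,y)<1}\operatorname{run}(x,y),\qquad
C(a)=\tfrac12\max_{x,y}\{\rho_a(x,y)-\rho_0(x,y)\}. \tag{1}
$$

Here $\rho_a$ is the shortest-path distance, capped at one, when every target step is charged an extra $2a$.

Merging consecutive steps with the same label cannot increase length. We may therefore restrict attention to *alternating* paths, whose labels change at every step. Let $m(x,y)$ be the fewest steps on a shortest path. A path attaining it alternates, and merging runs gives

$$
\bigl|\operatorname{run}(x,y)-\tfrac\tau2\,m(x,y)\bigr|\le\tfrac12. \tag{2}
$$

If every point of $\mathbb R^d$ is available, shortest-path distance is the norm

$$
\|v\|=\min\{N_1(v_1)+N_2(v_2):v_1+v_2=v\}.
$$

Two steps attain it, so $|h_x-h_y|\le\|y-x\|+2\tau R(h)$. The distance envelope of McShane (1934) then gives $Q\le\tau R$. We call a displacement $v$, or a pair with that displacement, *mixed* if $\|v\|<\min_jN_j(v)$.

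**Staircase example.** Take $M_1=\operatorname{diag}(1,4)$ and $M_2=\operatorname{diag}(4,1)$. The displacement $(5,5)$ has length $5\sqrt5$ under either standard. Splitting it as $(4,1)+(1,4)$ gives the optimal length $4\sqrt5$.

Now place $n$ profiles on a small staircase that alternates between these two directions. Every shortcut is mixed, so the staircase is the only shortest path between its ends, and $m=n-1$. The same two standards thus give bounded amplification on the whole plane and linear amplification on a suitable pool.

### 2.2 Sampling model

The pool consists of $n$ independent uniform points in a domain $\Omega$ of volume one. We consider two cases, each with a window $W$.

1. **Torus.** Here $\Omega=W=\mathbb R^d/\mathbb Z^d$, with the quotient metrics. We assume $\|z\|\ge4$ for every nonzero $z\in\mathbb Z^d$, so the torus is large compared with the score range.
2. **Convex population.** Here $\Omega$ is a convex body, and $W$ is any fixed convex body in its interior.

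Let $K_W$ be the first maximum in (1), restricted to endpoints in $W$. Paths may still use the whole pool. On the torus $K_W=K$, and in a convex population $K_W\le K$. "With high probability" means with probability tending to one as $n\to\infty$.

## 3 Amplification on a sampled pool

For $y>0$, let $\psi(y)$ be the unique solution $\alpha>e$ of $\alpha\log\alpha-\alpha=y$.

**Theorem 1 (Sharp amplification law).** *For any two crossing standards, in either sampling model,*

$$
\frac{K_W}{\log n}\longrightarrow\frac\tau2\,\kappa_d
\quad\text{in probability},\qquad
\kappa_d=\frac{\psi(2d-3)}{d(d-1)}.
$$

The first values are $\kappa_2=1.7955\ldots$ and $\kappa_3=0.8284\ldots$. Appendix C proves the upper bound and Appendix D the lower bound.

**Theorem 2 (Fixed pairs).** *Fix a mixed pair $x,y\in W$ with $\|y-x\|<1$, and add both points to the pool. Then*

$$
\frac{m(x,y)}{\log n}\longrightarrow\frac1{d(d-1)}
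\quad\text{in probability}.
$$

**Origin of the constants.** We first give an informal account. A mixed displacement has two optimal directions, one for each standard. In the population, every zigzag along these directions is equally short. A sample breaks this tie in favor of the zigzag whose steps are best aligned.

Fix an allowance $t$ for length beyond $\|y-x\|$. Up to lower-order factors, the expected number of alternating $r$-step paths within this allowance is

$$
n^{-1/(d-1)}\,(e\Lambda/r)^{dr},\qquad \Lambda^d\propto n\,t^{(d-1)/2}.
$$

The matrices enter only through the constant in $\Lambda$. The count is largest at $r=\Lambda$, and it first reaches one at $\Lambda=\log n/[d(d-1)]$. This is the value in Theorem 2. Among $n^2$ pairs, paths with $\alpha$ times as many steps persist until $\alpha\log\alpha-\alpha=2d-3$.

The main difficulty is to show that this first-moment threshold suffices for all pairs simultaneously, including pairs that are barely mixed. Appendix B constructs the required paths with failure probability $\exp(-c\log^dn)$.

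## 4 Adaptation at finite movement budgets

The factor $K$ is the initial slope of the cost curve. The next result locates the budgets at which this slope matters.

**Theorem 3 (Transition at the sample spacing).** *Consider the torus model, and let $a=n^{-\beta}$ for a fixed $\beta>0$.*

*(i) If $\beta<1/d$, then $C(a)/a\to\tau$ in probability.*

*(ii) If $\beta>1/d$, put $s=\min\{1,(d-1)(d\beta-1)/(d+1)\}$. With high probability,*

$$
s\,\psi\!\Big(\frac{d-1}{s}+d-2\Big)-o(1)
\;\le\;\frac{2d(d-1)}{\tau}\cdot\frac{C(a)}{a\log n}\;\le\;
s\,\psi\!\Big(\frac{2d-3}{s}\Big)+o(1).
$$

*The two bounds agree if $d=2$ or $\beta\ge2/(d-1)$.*

Appendix E gives the proof. It also shows that, with high probability, every admissible predictor satisfies

$$
Q(h)\le\tau R(h)+O\big((\log n/n)^{1/d}\big).
$$

Source retention is thus free up to an additive sampling error, although its multiplicative cost diverges. For commitment in the plane, $C(a)/a\to2$ when $\beta<1/2$. When $\beta>1/2$, it is asymptotic to $\tfrac12s\,\psi(1/s)\log n$ with $s=\min\{1,(2\beta-1)/3\}$.

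## 5 Related work

**Fairness repair and error bounds.** Shah (2026) introduced $K$ and $C(a)$, proved (1), and found the sharp worst-case factors. That paper also identifies $K/2$ as a fixed-right-hand-side error constant in the sense of Hoffman (1952). Theorem 1 evaluates this constant asymptotically for a random geometric system.

**Nonconvex costs and random points.** Optimal zigzags for nonconvex direction-dependent costs are classical in navigation. Markvorsen, Pendás-Recondo, and Rygaard (2025) characterize them for costs assembled from several convex norms. Our Lemma 4 is an elementary case of this geometry.

Davis and Sethuraman (2019) prove convergence of shortest paths through random samples when the cost is convex in the direction. Howard and Newman (2001) and Hwang, Damelin, and Hero (2016) study power-weighted edges, which force short steps. Our cost $\min_jN_j$ does not penalize long steps, and its continuum minimizers form an infinite family.

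**Mean-field first-passage percolation.** In a complete graph with independent exponential weights, a typical shortest path has about $\log n$ edges (Janson, 1999). Addario-Berry, Broutin, and Lugosi (2010) proved that the longest has about $\psi(1)\log n$ edges, where $\psi(1)=3.5911\ldots$. For weights raised to the power $1/d$, the typical count is $(\log n)/d$ (Bhamidi and van der Hofstad, 2012). Theorem 2 agrees with that formula for a graph on $n^{1/(d-1)}$ vertices.

Our lower bound follows the strategy of Addario-Berry et al.: find a light path with many edges by a second moment, then exclude shortcuts. Their upper bound uses independent memoryless weights. Here all weights are functions of the same $n$ points, and we use instead a weighted form of the inequality of Janson (1990).

## 6 Discussion

On a sample, the amplification factor of two crossing standards diverges at a rate that carries no leading-order information about their disagreement. A large value of $K$ therefore need not indicate a serious conflict between them. The cost curve at budgets above the sample spacing is the quantity that reflects the population.

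Several cases remain open. In a convex population we prove only the lower bound for the unrestricted $K$, since the boundary can block an optimal direction. For $d\ge3$ and $1/d<\beta<2/(d-1)$, Theorem 3 gives the order of the cost but not its constant. We have not treated nonuniform densities, threshold standards, or more than two standards. All results are asymptotic at fixed dimension, and the proofs give no useful estimate for small pools.

## References

- L. Addario-Berry, N. Broutin, and G. Lugosi. The longest minimum-weight path in a complete graph. *Combinatorics, Probability and Computing*, 19, 2010.
- S. Bhamidi and R. van der Hofstad. Weak disorder asymptotics in the stochastic mean-field model of distance. *Annals of Applied Probability*, 22, 2012.
- E. Davis and S. Sethuraman. Approximating geodesics via random points. *Annals of Applied Probability*, 29, 2019.
- C. Dwork, M. Hardt, T. Pitassi, O. Reingold, and R. Zemel. Fairness through awareness. *ITCS*, 2012.
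- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.
- C. D. Howard and C. M. Newman. Geodesics and spanning trees for Euclidean first-passage percolation. *Annals of Probability*, 29, 2001.
- S. J. Hwang, S. B. Damelin, and A. O. Hero III. Shortest path through random points. *Annals of Applied Probability*, 26, 2016.
- S. Janson. Poisson approximation for large deviations. *Random Structures & Algorithms*, 1, 1990.
- S. Janson. One, two and three times $\log n/n$ for paths in a complete graph with random weights. *Combinatorics, Probability and Computing*, 8, 1999.
- G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- S. Markvorsen, E. Pendás-Recondo, and F. M. Rygaard. Time-dependent Zermelo navigation with tacking. arXiv:2508.07274, 2025.
- E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40, 1934.
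- S. Shah. Elicited adaptation: Auditable localized fairness via pairwise queries. arXiv:2611.19686, 2026.

## Appendix A. Geometry and counts of nearly shortest paths

Put

$$
p=\frac{d+1}2,\qquad q=\frac{d-1}2,\qquad \gamma=\frac1{d-1},\qquad k_0=\frac{\log n}{d(d-1)}.
$$

Then $p+q=d$ and $e^{dk_0}=n^\gamma$. The symbols $O,\lesssim,\asymp$ hide constants depending on the model and on fixed parameters of the statement being proved. They never depend on the pair of profiles. We write $|v|$ for Euclidean length.

On the torus, suppose a pair has a displacement $v$ with $\|v\|<1$. Every connecting path of length below two lifts to a path with displacement $v$, inside a ball that embeds in the torus. We can therefore calculate in $\mathbb R^d$ in both models.

### A.1 Frames and excess length

The unit ball of the norm dual to $\|\cdot\|$ is

$$
\mathcal B=\{\xi:\xi^\top M_j^{-1}\xi\le1,\ j=1,2\}.
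$$

Let $\Xi$ consist of the $\xi$ for which both constraints are equalities and the vectors $u_j=M_j^{-1}\xi$ are distinct. For $\xi\in\Xi$, define

$$
\sigma=\max_jN_j(u_2-u_1),\qquad E_j(v)=N_j(v)-\xi\cdot v\ge0.
$$

The *excess* of a path is the sum of $E_j$ over its labelled steps. Two paths with the same endpoints differ equally in excess and in length.

We have $\xi\cdot u_j=N_j(u_j)=1$ and $u_j^\top M_jv=\xi\cdot v$. A step with label $j$ therefore decomposes as

$$
v=(\xi\cdot v)u_j+w,\qquad \xi\cdot w=0,\qquad
N_j(w)^2=E_j(v)\,\big(N_j(v)+\xi\cdot v\big)\le2N_j(v)E_j(v). \tag{3}
$$

We call $w$ its *transverse part*.

A *frame* consists of $\xi\in\Xi$, lengths $1\ge L_1\ge L_2>0$, and an allowance $0<t\le t_0:=\sigma^2L_2^2/L_1$. Step counts are symmetric in the labels, so we exchange labels when necessary to have $L_1\ge L_2$. Set $D=\sqrt{t_0/t}\ge1$. Then

$$
\sqrt{L_1t}=\sigma L_2/D,\qquad t\lesssim L_2/D^2. \tag{4}
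$$

The Poisson-kernel identity states that $\int e^{-a|z|+b\cdot z}dz=c_d\,a\,(a^2-|b|^2)^{-p}$ for $a>|b|$. Substituting $z=M_j^{1/2}v$ gives

$$
G_j(\mu,\theta):=\int e^{-\mu N_j(v)-\theta E_j(v)}dv
=b_j\,\mu^{-p}\theta^{-q}\chi(\mu/\theta),\qquad
\chi(y)=\frac{1+y}{(1+y/2)^p}. \tag{5}
$$

The constant $b_j$ does not depend on $\xi$. Define

$$
B_j=n\,b_j(2L_j/p)^p(t/q)^q\asymp nL_j(L_jt)^q,\qquad \Lambda=(B_1B_2)^{1/(2d)}.
$$

Thus $B_2\lesssim\Lambda^d\lesssim B_1$, and $\Lambda$ depends on the frame only through $L_1L_2$ and $t$. The product $\Lambda^dD^{d-1}$ is independent of $t$. Since $t_0\lesssim L_2\le L_1\le1$,

$$
\Lambda^dD^{d-1}\lesssim n,\qquad n\,t^dD^{d+1}\lesssim\Lambda^d. \tag{6}
$$

At *scale* $k>0$, put $\mu_j=pk/(2L_j)$ and $\theta=qk/t$. The *weight* of a step with label $j$ is $\mu_jN_j+\theta E_j$. By (4), $\mu_j/\theta\lesssim D^{-2}$, so

$$
nG_j(\mu_j,\theta)=B_jk^{-d}e^{O(D^{-2})}. \tag{7}
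$$

**Lemma 4 (Frame of a mixed pair).** *For $v\ne0$ there is a unique $\xi(v)\in\mathcal B$ with $\xi(v)\cdot v=\|v\|$, and*

$$
\|v\|-\xi\cdot v\gtrsim|v|\,|\xi-\xi(v)|^2\qquad(\xi\in\mathcal B). \tag{8}
$$

*If $v$ is mixed, then $\xi(v)\in\Xi$ and $v=L_1u_1+L_2u_2$ with $L_j>0$ and $L_1+L_2=\|v\|$. The single step $v$ with label 1 has excess at most $t_0$.*

*Proof.* Take a maximizer $\xi(v)$. By the parallelogram identity, its midpoint with $\xi$ lies in $(1-c|\xi-\xi(v)|^2)\mathcal B$. Pairing with $v$ gives (8) and uniqueness.

The Lagrange conditions give $v=\sum_jL_jM_j^{-1}\xi(v)$, where $L_j\ge0$ vanishes for an inactive constraint. If a multiplier vanishes or $u_1=u_2$, then $N_j(v)=\|v\|$ for some $j$, and $v$ is not mixed. Otherwise $v=\|v\|u_1+L_2(u_2-u_1)$, and (3) bounds $E_1(v)$ by $t_0$. ∎

Write $S_j$ for the total length of the steps with label $j$ on a path.

**Lemma 5 (Path geometry).** *Fix a frame. Parts (a)–(c) concern a path with length $O(L_1)$ and excess $O(t)$.*

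*(a) Its displacement is $S_1u_1+S_2u_2+O(\sqrt{L_1t})$.*

*(b) If its displacement is $L_1u_1+L_2u_2$, then $|S_j-L_j|\lesssim L_2/D$ for both $j$.*

*(c) Every step lies within $O(\sqrt{L_1t})$ of one of the lines $\mathbb Ru_j$. Suppose the path alternates, all steps have length at least $k^{-2}L_2$, and $D\ge k^3$ with $k$ large. Then the difference of two nonconsecutive vertices is at distance $\gtrsim k^{-2}D\sqrt{L_1t}$ from both lines.*

*(d) Consider two steps with different labels and prescribed sum. Suppose the step with label $j$ has length $O(L_j)$ and excess $O(t)$. Their intermediate vertex is confined to a set of volume $O(B_2/(nD))$.*

*Proof.* Sum (3) and apply Cauchy–Schwarz. Together with $t\lesssim\sqrt{L_1t}$, this gives (a).

In (b), $S_1+S_2=L_1+L_2+O(t)$. Part (a) then gives $\sigma|S_2-L_2|\lesssim\sqrt{L_1t}$, and (4) finishes the proof.

Each $u_j$ is at distance $\gtrsim\sigma$ from the line spanned by the other. Indeed, $z=u_2-\ell u_1$ implies $u_2-u_1=z-(\xi\cdot z)u_1$. A subpath with at least two steps has $S_1,S_2\ge k^{-2}L_2$, so (a) and (4) give (c).

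For (d), write the label-2 step as $\ell u_2+w$. By (3), $w$ ranges over a set of $(d-1)$-volume $O((L_2t)^q)$. The other step must lie within $O(\sqrt{L_1t})$ of $\mathbb Ru_1$. Given $w$, this confines $\ell$ to an interval of length $O(\sqrt{L_1t}/\sigma)=O(L_2/D)$. ∎

### A.2 First moments and typical steps

**Lemma 6 (Path count).** *Fix a frame, two endpoints, a bounded $\eta\ge0$, and an even integer $r\ge0$. Count the alternating paths whose interior vertices are among at most $n$ independent uniform points, whose excess is at most $t$, and for which $S_1/L_1+S_2/L_2\le2+2\eta$. The expected number with $r+2$ steps is*

$$
\lesssim\frac{B_2}{D}\Big(\frac{e^{1+\eta+O(D^{-2})}\Lambda}{r}\Big)^{dr},
$$

*where the power is one for $r=0$. For $r+3$ steps the bound holds with an additional factor $B_1$.*

*Proof.* The expectation is at most the volume of admissible tuples, multiplied by $n$ for each interior vertex. There are two choices of first label.

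For $r>0$, the first $r$ steps have total weight at most $(1+\eta)dr$ at scale $r$. Their volume is therefore at most $e^{(1+\eta)dr}(G_1G_2)^{r/2}$. Apply (7) to these steps and Lemma 5(d) to the last two. By (3), one additional step ranges over a volume $O(L_j(L_jt)^q)=O(B_1/n)$. ∎

Let $\nu_j$ be the probability density proportional to $e^{-\mu_jN_j-\theta E_j}$ at scale $k$.

**Lemma 7 (Typical steps).** *Let $D\ge k$. Draw at most $k$ independent steps with prescribed labels, using $\nu_j$ for label $j$. The following hold with probability tending to one as $k\to\infty$, uniformly in the frame.*

*(a) Each step with label $j$ has length at least $k^{-2}L_j$.*

*(b) Over the label-$j$ steps in any interval of indices, the sums of $\mu_jN_j-p$, of $\theta E_j-q$, and of $kw/\sqrt{L_1t}$ have magnitude at most $k^{2/3}$.*

*Proof.* Ratios of (5) give the joint moment generating function of $\mu_jN_j$ and $\theta E_j$. Their means are $p+O(D^{-2})$ and $q+O(D^{-2})$, and their second moments are bounded. The transverse part is symmetric, and (3) gives $\mathbb E|w|^2\lesssim L_1t/k^2$. Kolmogorov's maximal inequality proves (b).

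Since $\chi$ is bounded, (5) also gives $\mathbb Ee^{-k\mu_jN_j}\lesssim k^{-p}$. Hence $\Pr(N_j<k^{-2}L_j)\lesssim k^{-p}$. A union bound proves (a), because $p>1$. ∎

We call a sequence of steps *typical* if it satisfies (a) and (b).

## Appendix B. Existence of paths with small excess

### B.1 Weighted overlap bounds

Let $f\ge0$ be bounded on $\Omega^r$, with $\tfrac12\le\int f\le1$. For a random point set, let $Z=n^{-r}\sum f$, where the sum is over ordered tuples of distinct points. Write $f_I$ for the marginal of $f$ on a set $I$ of coordinates.

An *overlap pattern* is a nonempty $I$ with an injection $\pi:I\to\{1,\dots,r\}$. It is *feasible* if some $\mathbf x,\mathbf x'$ in $\{f>0\}$ satisfy $x'_i=x_{\pi(i)}$ for all $i\in I$. Put

$$
\Delta=\sum_{(I,\pi)\text{ feasible}}n^{-|I|}\sup f_I.
$$

**Lemma 8 (Overlap bounds).** *For $n$ independent uniform points,*

$$
\mathbb EZ=(1-O(r^2/n))\textstyle\int f,\qquad \mathbb EZ^2\le(\int f)^2+\Delta.
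$$

*For a Poisson process of intensity $n$, $\Pr(Z=0)\le e^{-1/(8\Delta)}$.*

*Proof.* The first claims follow by counting tuples and grouping pairs of tuples by their overlap.

The last is Janson's argument, using the multivariate Mecke equation and the Harris–FKG inequality for Poisson processes (Last and Penrose, 2017). Let $Y_{\mathbf x}$ be the increase in $Z$ when the points of $\mathbf x$ are added. Both $Z$ and $Y_{\mathbf x}$ increase with the process, and $\int f(\mathbf x)\,\mathbb EY_{\mathbf x}\,d\mathbf x\le\Delta$. For $\Psi(z)=\mathbb Ee^{-zZ}$ we obtain

$$
-\Psi'(z)=\int f(\mathbf x)\,\mathbb Ee^{-z(Z+Y_{\mathbf x})}d\mathbf x
\ge\Psi(z)\int f(\mathbf x)\,\mathbb Ee^{-zY_{\mathbf x}}d\mathbf x
\ge\Psi(z)\big(\tfrac12-z\Delta\big).
$$

Integrate up to $z=1/(2\Delta)$ and use $\Pr(Z=0)\le\Psi(z)$. ∎

### B.2 Uniform connection estimate

**Lemma 9 (Connection).** *For each sufficiently small $\varepsilon>0$ there are $k_1,c>0$ with the following property. Let $x,y\in W$ be mixed with $\|y-x\|<1$, and use their frame from Lemma 4. Suppose*

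$$
k\ge k_1,\qquad \Lambda\ge(1+\varepsilon)k,\qquad D\ge k^{4d+5}.
$$

*Then a Poisson process of intensity $n$ supplies a path from $x$ to $y$ with at most $k$ steps and excess at most $t$, except with probability at most*

$$
\exp\Big(-c\min\big\{\Lambda^d,\ D^{-1}(\Lambda/k)^{k/2}e^{(1-2\varepsilon)dk}\big\}\Big).
$$

*Proof.* We construct a density on suitable paths and bound its overlaps. Terms $o(1)$ refer to $k\to\infty$.

**Path distribution.** Use $r=4\lfloor(1-\varepsilon)k/4\rfloor+1$ alternating steps, beginning and ending with label 1. Define

$$
U_j(\zeta)=\{\ell u_j+w:\ \xi\cdot w=0,\ \zeta L_j\le\ell\le8\zeta L_j,\ N_j(w)\le\zeta\sqrt{L_jt}\}.
$$

For fixed $\zeta$, this set has volume $\asymp B_j/n$. By (3), its steps have excess at most $\zeta t/2$.

Draw the first and last steps uniformly from $U_1(\varepsilon/32)$. Reserve steps $(r+1)/2$ and $(r+3)/2$ as *connectors*. Draw the remaining $r-4$ steps from $\nu_1,\nu_2$ at scale $k$. All draws are independent. Keep only outcomes in which these $r-4$ steps are typical. They then have total excess $(1-\varepsilon+o(1))t$ and total weight at least $(1-2\varepsilon)dk$.

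The displacement left for the connectors is $\ell_1u_1+\ell_2u_2+w$, where

$$
\tfrac\varepsilon3L_j\le\ell_j\le\tfrac{3\varepsilon}2L_j,\qquad
\xi\cdot w=0,\qquad N_1(w)\le\big(\tfrac\varepsilon{16}+o(1)\big)\sqrt{L_1t}.
$$

Choose their intermediate vertex uniformly among the positions that put each connector in its set $U_j(\varepsilon/4)$. These positions have volume $\gtrsim B_2/(nD)$. To see this, take the label-2 connector to be $(\ell_2+z)u_2+w'$, with

$$
|z|\le\tfrac\varepsilon{16}L_2/D,\qquad \xi\cdot w'=0,\qquad \max_jN_j(w')\le\tfrac\varepsilon{16}\sqrt{L_2t}.
$$

The other connector is $(\ell_1-z)u_1+w-w'-z(u_2-u_1)$, which lies in $U_1(\varepsilon/4)$ by (4).

Every retained path has excess at most $(1-\varepsilon+\varepsilon/32+\varepsilon/4+o(1))t\le t$. On each initial segment, $S_1/L_1$ and $S_2/L_2$ differ by at most an absolute multiple of $\varepsilon$. By Lemma 5(a), the path stays within a fixed multiple of $\varepsilon$ of the segment $[x,y]$. It therefore lies in $\Omega$ when $\varepsilon$ is small.

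Let $f$ be the density of the $r-1$ interior vertices, restricted to retained outcomes. Then $\int f\ge\tfrac12$ for large $k$.

**Density estimates.** For an end step or connector, let $g_i$ be the uniform density on its set $U_j$. For any other step, let $g_i$ be $\nu_j$ restricted to $\{N_j\le2L_j,\ E_j\le t\}$. The connector volume bound gives

$$
f\lesssim\frac{B_1D}{n}\prod_{i=1}^rg_i(x_i-x_{i-1}). \tag{9}
$$

By (7), $g_i\lesssim nk^d/B_j$. Lemma 5(d) therefore bounds a convolution of two consecutive densities. Further convolution cannot increase its supremum, so

$$
g_i*\cdots*g_{i'}\lesssim\frac{nk^{2d}}{B_1D}\qquad(i'>i). \tag{10}
$$

Put $\lambda=\Lambda/k\ge1+\varepsilon$ and $\omega=B_1/\Lambda^d=\Lambda^d/B_2\gtrsim1$. For large $k$, equation (7) and $d\ge2$ give

$$
g_i/n\le(\lambda\omega)^{-1}\ \text{ for label 1},\qquad
g_i/n\le\omega/\lambda\ \text{ for label 2}.
$$

For a step drawn from $\nu_j$, these bounds hold with the extra factor $e^{-\text{weight}}$. For an end step, $g_i/n\lesssim1/B_1$.

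Consequently, the product of $g_i/n$ over any interval is $O(\omega)$. Over the first or last $i\ge1$ steps, it is $O(\Lambda^{-d}(1+\varepsilon)^{-i})$.

**Overlaps.** Extend each pattern by $\pi(0)=0$ and $\pi(r)=r$. By Lemma 5(c), a feasible $\pi$ maps consecutive indices to consecutive indices. Split $I\cup\{0,r\}$ into maximal intervals. Then $\pi$ is the identity on intervals containing $0$ or $r$. On each of the other $J\ge0$ intervals, it is a translation or a reflection.

If all vertices are shared, (9) and the lower bound on total weight give the contribution

$$
n^{-(r-1)}\sup f\lesssim D\,\lambda^{-(r-1)}e^{-(1-2\varepsilon)dk}.
$$

Otherwise there are $J+1$ gaps, each spanning at least two steps. The size of $I$ is $J$ plus the number of shared steps. Integrating (9) over the gaps by (10) yields

$$
n^{-|I|}\sup f_I\lesssim k^{2d}\Big(\frac{O(k^{2d})}{B_1D}\Big)^{J}
\prod_{\text{shared }i}\frac{\sup g_i}{n}. \tag{11}
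$$

For a given $J\ge1$ there are at most $k^{2J+2}(2k)^J$ patterns, and the product in (11) is $O(\omega)^J$. Since $D\ge k^{4d+5}$, these patterns contribute

$$
\lesssim k^{2d+2}\sum_{J\ge1}\Big(\frac{O(k^{2d+3})}{\Lambda^dD}\Big)^J\lesssim\Lambda^{-d}.
$$

For $J=0$, the paths share their first $i$ and last $i'$ steps, with $i+i'\ge1$. If $i+i'\le k/8$, these steps were drawn independently. Their marginal is at most the product of their densities, so the contribution is $O(\Lambda^{-d}(1+\varepsilon)^{-i-i'})$. If $i+i'>k/8$, equation (11) gives the same bound times $k^{2d}$. Both ranges sum to $O(\Lambda^{-d})$.

Thus $\Delta\lesssim\Lambda^{-d}+D\lambda^{-k/2}e^{-(1-2\varepsilon)dk}$, and Lemma 8 completes the proof. ∎

**Fixed sample size.** A Poisson process of intensity $n-n^{2/3}$ can be coupled inside $n-2$ independent uniform points, except with probability $e^{-cn^{1/3}}$. This change of intensity multiplies $\Lambda$ by $1-O(n^{-1/3})$ and leaves $D$ unchanged. Lemma 9 therefore applies to the pool, with this additional error, whenever $\Lambda\ge(1+2\varepsilon)k$ and $k=O(\log n)$.

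## Appendix C. Upper bounds and fixed pairs

Consider a mixed pair with displacement $v$ and $\|v\|<1$. Its shortest path has excess $T=d_H-\|v\|\le t_0$.

Use the formulas for $\Lambda$ and $D$ for all $t>0$. Let $t[\alpha]$ be the value at which $\Lambda=\alpha k_0$, and let $D_*$ be the value of $D$ at $t[1]$. At $t[\alpha]$ we have $D=\alpha^{-d\gamma}D_*$. By (6), $D_*\le n^\gamma$ for large $n$. Call the pair *narrow* if $D_*\le(\log n)^{4d+6}$, and *wide* otherwise.

**Lemma 10 (Bounds for one pair).** *Fix $\delta>0$ and $s\in(0,1]$, and condition on such a pair in $W$. For large $n$, the following hold with probability at least $1-n^{-3}$.*

*(a) If the pair is wide and $D_*\le n^{s\gamma}$, then $T\le t[(1+\delta)s]$.*

*(b) If the pair is narrow, then $m\le\delta k_0$.*

*Proof.* For (a), apply Lemma 9 at $t[(1+\delta)s]$ with $k=\Lambda/(1+2\varepsilon)$. Choose $\varepsilon$ so small that $(1-2\varepsilon)k\ge(1+\delta/2)sk_0$. Wideness gives $D\ge k^{4d+5}$, and

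$$
D^{-1}e^{(1-2\varepsilon)dk}\gtrsim n^{s\gamma\delta/2}.
$$

The failure probability is at most $\exp(-c\log^dn)$.

For (b), we first show that $T\le t[\zeta]$ for any fixed $\zeta>0$, with a failure probability of the same form. This is automatic if $t_0\le t[\zeta]$. Otherwise fix $\varepsilon$ and a constant $k\ge\max\{k_1,10d+12\}$. Choose $\zeta'>0$ with $(\zeta/\zeta')^{d\gamma}\ge k^{4d+5}$. At $t[\zeta']$,

$$
k^{4d+5}\le D\lesssim(\log n)^{4d+6},\qquad (\Lambda/k)^{k/2}\gtrsim(\log n)^{5d+6},
$$

so Lemma 9 proves the claim.

Now take $t=\min\{t_0,t[\zeta]\}$. Lemma 5(b) lets us apply Lemma 6 with $\eta=O(1)$. Both $B_2$ and $B_1B_2$ are at most $n^{o(1)}$. The expected number of alternating paths with excess at most $t$ and more than $\delta k_0$ steps is therefore at most

$$
n^{o(1)}\sum_{r\ge\delta k_0-3}(c'\zeta k_0/r)^{dr},
$$

where $c'$ is independent of $\zeta$. For small $\zeta$, this is at most $n^{-4}$. ∎

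**Proposition 11 (Uniform step bound).** *Fix $s\in(0,1]$ and $\alpha>\psi((2d-3)/s)$. With high probability, every mixed pool pair in $W$ with $d_H<1$ and $D_*\le n^{s\gamma}$ satisfies $m\le\alpha sk_0+1$.*

*Proof.* Let $W'$ be a window containing a neighborhood of $W$. On the torus, $W'=W$. Choose $\delta\in(0,s)$ so small that

$$
\alpha\log\frac{\alpha}{e(1+2\delta)}>\frac{2d-3}{s}.
$$

By a union bound, we may assume the conclusions of Lemma 10 for all pool pairs in $W'$, with both parameters $s$ and $1$. Only wide pairs remain.

For a wide pair, take $t=t[(1+2\delta)s]$. Lemma 5(b) permits $\eta=o(1)$ in Lemma 6. Note that $\gamma(2d-3)=2-\gamma$. For some $c>0$, the expected number of alternating paths with excess at most $t$ and an even number of steps, at least $\alpha sk_0$, is therefore at most

$$
(B_2/D)\,n^{-2+\gamma-c}. \tag{12}
$$

For an odd number of steps there is an additional factor $B_1$.

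**Averaging over pairs.** The definition of $B_1$ gives

$$
\sqrt{L_1t}\asymp\big(B_1/(nL_1)\big)^\gamma\lesssim B_1n^{-\gamma}/L_1.
$$

Combining this with (4), $B_1B_2=\Lambda^{2d}$, and $B_2\lesssim\Lambda^d$ yields

$$
B_2/D\le n^{o(1)}\min\{1,\ n^{-\gamma}/(\sigma L_1L_2)\}.
$$

The quadratic form $P(v)=v^\top M_1(M_2^{-1}-M_1^{-1})M_1v$ vanishes at $u_1$. Since $v=\|v\|u_1+L_2(u_2-u_1)$, we have $|P(v)|\lesssim\sigma L_1L_2$.

The standards cross, so in suitable linear coordinates $P=z_1z_2+P'(z_3,\dots,z_d)$. Integrating first over $z_2$ shows that $\{|P|\le y\}$ has volume $O(y\log(2/y))$ in a bounded set, for $0<y\le1$. A dyadic decomposition now bounds the integral of $B_2/D$ over wide displacements by $n^{-\gamma+o(1)}$. The case with exchanged labels is identical.

Summing (12) over the pool shows that, with high probability, no wide pair has such an even path. Fix a small $\zeta>0$. Pairs with $L_2\ge\zeta$ have $B_1=n^{o(1)}$, so with high probability none of them has such an odd path either.

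**Remaining odd paths.** Suppose a pair violates the proposition. Its shortest path with fewest steps has excess at most $t[(1+\delta)s]$. By the preceding paragraph, it has an odd number of steps and $L_2<\zeta$. Lemma 5(a,b) places the path within $O(\zeta)$ of the segment between its endpoints. It thus lies in $W'$ when $\zeta$ is small.

Delete its last step, and use primes for the new pair. The remainder is a shortest path with fewest steps, and it has more than $\alpha sk_0$ steps. The new pair is therefore mixed, and it is wide by Lemma 10(b). Lemmas 10(a) and 5(b), applied to both pairs, give

$$
L_1'L_2'=(1+o(1))S_1'S_2'\le(1+o(1))S_1S_2=(1+o(1))L_1L_2.
$$

The triangle inequality for $\|\cdot\|$ gives $T'\le T$. Because $\Lambda$ increases with $L_1L_2$ and with $t$, it follows that $T'\le t'[(1+2\delta)s]$. The remainder is one of the even paths already excluded, a contradiction. ∎

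*Upper bound in Theorem 1.* Pairs that are not mixed have $m=1$. For the others, apply Proposition 11 with $s=1$ and use (2). ∎

*Proof of Theorem 2.* At $t=t[1+\delta]$, a fixed mixed pair has $D=n^{\gamma+o(1)}$ and $B_j=n^{o(1)}$. Lemma 10 gives $T\le t=o(1)$ with high probability, which excludes a single step.

Write $r=\alpha k_0$. By Lemmas 5(b) and 6, the expected number of alternating paths with excess at most $t$ and $r+2$ or $r+3$ steps is at most

$$
n^{-\gamma+o(1)}\,n^{\gamma\alpha\log((1+2\delta)e/\alpha)}.
$$

The function $\alpha\log(e/\alpha)$ has its unique maximum, equal to one, at $\alpha=1$. The displayed terms decay geometrically in $r$ for large $\alpha$. Given $\varepsilon>0$, their sum over $|\alpha-1|\ge\varepsilon$ therefore tends to zero when $\delta$ is small enough. ∎

## Appendix D. Shortest paths with many steps

Put

$$
\beta_s=\frac1d+\frac{s(d+1)}{d(d-1)}.
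$$

**Proposition 12 (Many steps with a length margin).** *Fix $s\in(0,1]$ and $e<\alpha<\psi((d-1)/s+d-2)$. Let $k=2\lfloor\alpha sk_0/2\rfloor$. With high probability, two pool points in $W$ are joined by a path of length $o(1)$ such that every alternating path between them with fewer than $k$ steps is longer by at least $n^{-\beta_s-o(1)}$.*

*Proof.* Simultaneous diagonalization of the crossing matrices shows that $\Xi$ is nonempty. On $\Xi$, the vectors $u_1,u_2$ are distinct and satisfy $\xi\cdot u_j=1$, so they are linearly independent. Thus $\Xi$ is a smooth $(d-2)$-dimensional manifold. Fix a small compact patch with normalized surface measure, or a single point when $d=2$. On this patch $\sigma\asymp1$, and a ball of radius $y$ has measure $O(y^{d-2})$.

Choose $\delta>0$ so small that

$$
s\gamma\,\alpha\log\frac{\alpha}{e(1-\delta)}<1+s\gamma(d-2). \tag{13}
$$

Set $L_1=L_2=L=n^{(s-1)/d}/\log n$, and choose $t$ so that $\Lambda=(1-\delta)sk_0$. Uniformly on the patch,

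$$
t=n^{-\beta_s+o(1)},\qquad D=n^{s\gamma+o(1)},\qquad B_1\asymp B_2\asymp\Lambda^d.
$$

Draw $\xi$ from the patch and $x_0$ uniformly from a fixed closed ball in the interior of $W$. Then draw $k$ alternating steps independently from $\nu_1,\nu_2$ at scale $k$. Let $f^\xi$ be the conditional density of $(x_0,\dots,x_k)$, restricted to typical outcomes. Let $f$ be its average over $\xi$. By Lemma 7, $\int f=1-o(1)$. Each retained path lies in $W$, has length $(2+o(1))L$, and has excess $(1+o(1))t$.

**Existence.** A forward difference $v$ of two vertices on a retained path satisfies $|v|\gtrsim k^{-2}L$ and $\|v\|-\xi\cdot v\le2t$. By (8),

$$
|\xi-\xi(v)|\lesssim k/D. \tag{14}
$$

If two retained paths share two vertices, their parameters $\xi$ therefore agree up to sign within $O(k/D)$. Every step of one lies within $O(k\sqrt{Lt})$ of a line $\mathbb Ru_j$ of the other. By Lemma 5(c), feasible overlaps again preserve consecutive indices. There are thus at most $(2(k+1)^3)^J$ feasible patterns in which $I$ has $J$ maximal intervals.

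Every single vertex has bounded density, because $x_0$ is uniform and independent of the steps. Patterns with $|I|=1$ contribute $O(k^2/n)$ to $\Delta$.

For $|I|\ge2$, we bound $n^{-|I|}f_I^\xi$ as a product.

- The first shared vertex contributes $O(1/n)$.
- Each gap, together with the next shared vertex, contributes at most $n^{o(1)}/D$. This is (10), whose proof applies unchanged.
- An interval of $r$ shared steps has weight at least $dr-4k^{2/3}$. By (7), it contributes at most $n^{o(1)}(k/(e\Lambda))^{dr}$.

Since $k>e\Lambda$, the powers in the last item multiply to at most $(k/(e\Lambda))^{dk}$. By (14), averaging over $\xi$ contributes a further factor $O((k/D)^{d-2})$. Hence

$$
n^{-|I|}\sup f_I\le n^{-1+o(1)}D^{-(d-2)}
\Big(\frac{k}{e\Lambda}\Big)^{dk}\Big(\frac{n^{o(1)}}{D}\Big)^{J-1}.
$$

Summing over patterns and using (13) gives $\Delta=o(1)$. By Lemma 8, the weighted count $Z$ tends to one in probability.

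**Absence of shortcuts.** Condition on $k+1$ specified pool points forming a retained path $\Gamma$ with parameter $\xi$. The other points remain independent and uniform. Increase the allowance to $t'=(1+\delta)t$, which gives $\Lambda'\le(1-\delta/2)sk_0$.

A *detour* is an alternating path with at least two steps that joins two vertices of $\Gamma$ through points outside $\Gamma$. We require its excess to be at most $t'$, and its length to be at most $t'$ plus the length of $\Gamma$.

Apply Lemma 6 with $\eta=o(1)$, and use $(ey/r)^{dr}\le e^{dy}$. Summing over endpoints and step counts bounds the expected number of detours by

$$
n^{o(1)}e^{d\Lambda'}/D\le n^{-s\gamma\delta/2+o(1)}.
$$

Suppose there is no detour. Take an alternating path from $x_0$ to $x_k$ with excess at most $t'$, and cut it at its visits to $\Gamma$. Every piece must be a single step. By Lemma 5(c), each such step joins consecutive vertices of $\Gamma$, so the path has at least $k$ steps. Any alternating path with fewer steps is therefore longer than $\Gamma$ by at least $\delta t/2$.

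Tuples lacking this last property contribute $o(1)$ to $\mathbb EZ$. Since $Z\to1$ in probability, some retained tuple has the property with high probability. ∎

*Lower bound in Theorem 1.* The pair in Proposition 12 has $d_H<1$ and $m\ge k$. Take $s=1$, let $\alpha$ increase to $\psi(2d-3)$, and use (2). ∎

## Appendix E. The cost curve

*Proof of Theorem 3(i).* Let $\varrho$ be the covering radius of the pool in the norm $\max_jN_j$. A union bound over grid cells gives $\varrho=O((\log n/n)^{1/d})$ with high probability.

Pairs with $d_H\ge1$ contribute zero to (1). For any other pair, move the corner of an optimal two-step path to a nearest pool point. The resulting path has length at most $\|v\|+2\varrho$ and at most $\tau$ target steps. Since $d_H\ge\|v\|$, equation (1) gives

$$
C(a)\le\tau a+\varrho\qquad\text{for every }a\ge0.
$$

For the reverse bound, fix a mixed $v_0$ with $\|v_0\|=1/2$. One is $(u_1+u_2)/4$ for any $\xi\in\Xi$. With high probability, some pool pair has displacement $v=v_0+o(1)$. A single step between these points exceeds $\|v\|$ by a fixed positive amount. Every other alternating path has at least $\tau$ target steps. For small $a$, we thus have $\rho_a\ge\|v\|+2\tau a$, while $\rho_0\le\|v\|+2\varrho$. Hence $C(a)\ge\tau a-\varrho$. When $\beta<1/d$, we have $\varrho=o(a)$. ∎

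*Proof of Theorem 3(ii).* For the lower bound, take $0<s'<s$, so that $\beta_{s'}<\beta$. Apply Proposition 12 with $s'$. Its length margin exceeds $\tau ka$ for large $n$. Every alternating path with at least $k$ steps has at least $\tau k/2$ target steps. The pair therefore satisfies $\rho_a-\rho_0\ge\tau ka$, and $C(a)\ge\tau ka/2$. Let $\alpha$ increase to its upper limit, and then let $s'$ increase to $s$.

If $s=1$, the upper bound follows from $C(a)\le Ka$ and Theorem 1. Otherwise $\beta=\beta_s$, and we fix $s'\in(s,1)$. By (1), a pair contributes at most $a(\tau m+1)/2$ to $C(a)$. Pairs that are not mixed have $m=1$, and Proposition 11 bounds $m$ for mixed pairs with $D_*\le n^{s'\gamma}$.

For each remaining pair with $d_H<1$, choose $t$ so that $\Lambda=\log^2n$. Then $n^{s'\gamma-o(1)}\le D\le n$, and (6) gives

$$
t\le n^{-\beta_{s'}+o(1)}\le a.
$$

Apply Lemma 9 with $k=\log n/\sqrt{\log\log n}$. The factor $(\Lambda/k)^{k/2}$ exceeds every fixed power of $n$. With high probability, all these pairs therefore have a path with at most $k$ steps and excess at most $a$. Each contributes at most $(k+\tfrac12)a=o(a\log n)$ to $C(a)$. Letting $s'$ decrease to $s$ completes the proof. ∎
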